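\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\setlist[enumerate]{label=(\textit{\roman*})}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\g}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\sm}{\setminus}
\newcommand{\es}{\varnothing}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\an}{\operatorname{an}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\BIC}{\textup{BIC}}

\title{When the \textit{m}-connecting factorization needs its adjustment term}
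\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The recursive factorization of a directed acyclic graph (DAG) model is a single equation that is equivalent to the global Markov property. Andrews, Cooper, Richardson and Spirtes extended it to acyclic directed mixed graph (ADMG) models by summing interaction terms over \textit{m}-connecting sets. For general graphs their equation carries an order-dependent adjustment term, and they left open whether this term can be dropped.

We prove that it cannot. There is a fixed ADMG with two \textit{m}-separated vertices on which the unadjusted equation permits every positive rational joint distribution. The equation also has non-Markov Gaussian solutions, and it fails for almost every bi-directed graph. We then prove that the term can be dropped, for every ADMG, in three regimes: for Gaussian measures whose correlations satisfy a bound independent of the number of variables, under weak confounding, and for almost every parameter of a linear Gaussian or discrete latent variable model. This gives consistency guarantees on all ADMGs for closed-form scores computed from the \textit{m}-connecting imset alone.
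\end{abstract}

\textit{Keywords:} ADMG models, imsets, factorization criterion, interaction information

\section{Introduction}

Much of the statistical theory of directed acyclic graph (DAG) models rests on their recursive factorization. Written in terms of the characteristic imset \citep{studeny2005,hemmecke2012}, it has three useful properties:
\begin{itemize}
\item it is one equation, equivalent to the global Markov property;
\item its terms are computed from margins, and the graph only selects which terms appear;
\item the resulting score is a linear function of the imset.
\end{itemize}

Acyclic directed mixed graph (ADMG) models describe the conditional independences that remain when some variables of a DAG model are hidden. The factorization of \citet{richardson2009} for these models has one equation for each ancestral set. \citet{andrews2022} introduced the \textit{m}-connecting imset and with it a candidate for a single equation:
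\begin{equation}\label{eq:main}
\log f(x)=\sum_{M\in\M(\g)}\phi_M(x).
\end{equation}
Here $\M(\g)$ is the family of \textit{m}-connecting, or parameterizing, sets, and $\phi_M$ is an alternating sum of log marginal densities. Every positive Markov density satisfies \eqref{eq:main}. Their Theorem 3.1 gives the converse when all parameterizing sets have at most five members. Their Theorem 3.2 covers all graphs, but subtracts from the right side an adjustment term that depends on a vertex order. Their Appendix B.1 leaves open whether the adjustment is necessary.

\citet{hu2024a} studied the same imset. They showed that it represents the model exactly, and yields a consistent score, for maximal ancestral graphs with heads of size at most two and for a class of bi-directed graphs. They also found graphs for which it represents too few independences or is not structural. For general graphs they use a different imset \citep{hu2024b}, whereas \citet{lagrange2024} base a search procedure on the unadjusted sum.

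These examples do not decide the question. The imset results concern the expectation of \eqref{eq:main}, while the equation must hold at every point for a positive density. A non-Markov solution must be a stationary point of an entropy functional and must also make that functional exactly zero. In a multinomial or Gaussian family, this is one more condition than there are parameters.

In this paper we show that such solutions exist, and that they can violate an \textit{m}-separation in an essentially arbitrary way. We also show that they are exceptional, in the sense that \eqref{eq:main} characterizes every ADMG model under weak dependence, under weak confounding, and generically.

Section \ref{sec:back} collects definitions and known results. Section \ref{sec:nec} shows that the adjustment term is necessary. Section \ref{sec:suff} gives the three regimes in which it can be dropped, and Section \ref{sec:score} applies them to scoring. Section \ref{sec:disc} states what remains open. Appendix \ref{app} contains the proofs.

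\section{Background}\label{sec:back}

Throughout, $V$ is a finite set that indexes both vertices and variables. We write unions by juxtaposition and identify a vertex with its singleton.

\subsection{Acyclic Directed Mixed Graphs}

An ADMG $\g$ has directed and bi-directed edges and no directed cycle. We write $\g_A$ for the subgraph induced by $A$, $\pa(A)$ for the parents of $A$, and $\an(A)\supseteq A$ for its ancestors. A set is \textit{ancestral} if $A=\an(A)$, and \textit{barren} if no member is an ancestor of another. The \textit{districts} are the connected components formed by the bi-directed edges.

A measure is \textit{Markov} for $\g$ if every \textit{m}-separation $A\ind B\mid C\ [\g]$ is a conditional independence of the measure. Every ADMG has the same \textit{m}-separations as a directed maximal ancestral graph (MAG) on the same vertices. In a MAG, two vertices are adjacent exactly when no set \textit{m}-separates them \citep{richardson2002}.

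\begin{defn}[\textit{head and tail}]
A non-empty barren set $H$ is a \textit{head} if it lies in one district $D$ of $\g_{\an(H)}$. Its \textit{tail} is $\tail(H)\equiv(D\cup\pa(D))\sm H$.
\end{defn}

\noindent We use two standard separations; see \citet{evans2014}. If $a$ and $b$ are childless and in different districts of $\g_A$, where $A$ is ancestral, and if $H$ is a head with tail $T$, then:
\begin{equation}\label{eq:sep}
a\ind b\mid A\sm ab\ \ [\g],\qquad\qquad H\ind \an(H)\sm HT\mid T\ \ [\g].
\end{equation}

\subsection{The \textit{m}-connecting Imset}

\begin{defn}[\textit{parameterizing and constrained sets}]
A set $S$ is \textit{parameterizing} if $H\subseteq S\subseteq H\cup\tail(H)$ for some head $H$. The other non-empty sets are \textit{constrained}. The two families are denoted $\M(\g)$ and $\N(\g)$, and their indicators are $m_\g$ and $n_\g$.
\end{defn}

\noindent The function $m_\g$ is the \textit{m}-connecting imset. In a bi-directed graph, the parameterizing sets are the connected sets.

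\begin{prop}[\citealp{hu2020}]\label{prop:hu}
A set $S$ is constrained if and only if $S\sm C=ab$ for some separation $a\ind b\mid C\ [\g]$.
\end{prop}

\noindent Thus Markov equivalent graphs have the same imset, and we may replace an ADMG by its MAG. We write $u_\g$ for the M\"obius transform of $n_\g$, defined by $\sum_{T\supseteq S}u_\g(T)=n_\g(S)$.

\subsection{Factorization}

A \textit{positive measure} $P$ has a strictly positive density $f$ with respect to a product measure. Let $f_T$ be the marginal densities, with $f_\es=1$. The \textit{interaction information rates} are
\[
\phi_S\equiv\sum_{T\subseteq S}(-1)^{|S\sm T|}\log f_T .
\]
If $S$ splits into two non-empty independent parts, then $\phi_S=0$. For disjoint $A$ and $B$, M\"obius inversion gives:
\begin{equation}\label{eq:mob}
\sum_{A\subseteq S\subseteq AB}\phi_S=\sum_{L\subseteq A}(-1)^{|A\sm L|}\log f_{LB}.
\end{equation}

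\begin{defn}[\textit{residual and discrepancy}]
The \textit{residual} and \textit{discrepancy} of $P$ for $\g$ are:
\[
\Phi_\g\equiv\sum_{N\in\N(\g)}\phi_N=\sum_{T\subseteq V}u_\g(T)\log f_T,\qquad\qquad F_\g(P)\equiv\E_P\,\Phi_\g .
\]
\end{defn}

\noindent Since $\log f=\sum_S\phi_S$, the \textit{unadjusted factorization} \eqref{eq:main} says that $\Phi_\g=0$ almost everywhere. We use the discrepancy only for Gaussian and multinomial measures, where it is finite.

\begin{prop}[\citealp{andrews2022}]\label{prop:easy}
If a positive measure is Markov for $\g$, then $\Phi_\g=0$.
\end{prop}

All Gaussian measures below are non-degenerate. All multinomial measures are positive, and their densities are taken with respect to the uniform distribution.

\begin{prop}[\citealp{richardson2002,evans2013,evans2014}]\label{prop:dim}
The Gaussian measures that are Markov for $\g$ form a smooth submanifold of the Gaussian family, and likewise for multinomial measures on fixed state spaces $\mathcal X_v$. The dimensions are, respectively:
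\[
d_\g=2|V|+|\{M\in\M(\g):|M|=2\}|,\qquad d_\g=\sum_{\textup{heads }H}|\mathcal X_{\tail(H)}|\prod_{h\in H}(|\mathcal X_h|-1).
\]
\end{prop}

\section{Necessity of the Adjustment Term}\label{sec:nec}

Our first result shows that the unadjusted factorization can lose an \textit{m}-separation entirely.

\begin{thm}\label{thm:multi}
There are an ADMG $\g$ and a separation $a\ind b\mid C\ [\g]$ with the following property. Let $Q$ be any positive distribution of $(X_a,X_b)$, on any finite state spaces, with rational probabilities. Then there is a multinomial measure $P$ such that:
\begin{enumerate}
\item $P$ satisfies the unadjusted factorization for $\g$;
\item under $P$, the distribution of $(X_a,X_b)$ given $X_C=x_C$ is $Q$ for every $x_C$.
\end{enumerate}
\end{thm}

\noindent The graph does not depend on $Q$, although the state spaces of the other variables do. Restricting to Gaussian measures or to bi-directed graphs does not restore the equivalence.

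\begin{thm}\label{thm:gauss}
There are an ADMG $\g$, a separation $a\ind b\mid C\ [\g]$, and a Gaussian measure that satisfies the unadjusted factorization for $\g$, under which $X_a$ and $X_b$ have partial correlation $1/2$ given $X_C$.
\end{thm}

\begin{cor}\label{cor:bi}
As $p\to\infty$, the proportion of bi-directed graphs on $p$ labeled vertices whose unadjusted factorization has a non-Markov multinomial solution tends to one.
\end{cor}

A different choice of terms would not help. Suppose that $\phi_M$ in \eqref{eq:main} is replaced by any function determined by the margin on $M$, using the same rule for all graphs. Every measure is Markov for a complete graph, so the new terms must sum to $\log f_S$ over the subsets of each $S$. By M\"obius inversion they equal $\phi_M$. Hence no factorization of this form characterizes all ADMG models.

The rest of this section describes the constructions.

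\subsection{Simplicial Complexes}

We first show that the \textit{m}-connecting imset can be prescribed with great freedom on a set of childless vertices.

\begin{defn}[\textit{building set}; see \citealp{postnikov2009}]
A \textit{building set} on $W$ is a family of non-empty subsets that contains the singletons and the union of any two intersecting members.
\end{defn}

\begin{lem}\label{lem:real}
For every building set $\mathsf B$ on $W$, there is an ADMG $\g$ on a set $V\supseteq W$ in which the vertices of $W$ are childless and the parameterizing subsets of $W$ are exactly the members of $\mathsf B$.
\end{lem}

\begin{defn}[\textit{complex}]
A \textit{complex} $\Delta$ on $W$ is a family of subsets, called \textit{faces}, that contains the singletons and is closed under taking subsets. Its maximal faces are \textit{facets}. Its residual is:
\[
\Phi_\Delta\equiv\sum_{S\in\Delta,\ |S|\ge2}\phi_S .
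\]
\end{defn}

\noindent Complexes index the marginal independence models of \citet{boege2022}, and sums of this form appear in Kikuchi approximations \citep{yedidia2005}.

The singletons and non-faces of $\Delta$ form a building set. Take the graph from Lemma \ref{lem:real}, and make the variables outside $W$ independent of $X_W$ and of each other. Then $\Phi_\g=\Phi_\Delta$. If $ab\in\Delta$, then $ab$ is not a head, so by \eqref{eq:sep} the set $C=\an(ab)\sm ab$, which is disjoint from $W$, separates $a$ and $b$. It is therefore enough to solve $\Phi_\Delta=0$ with a prescribed distribution on one face $ab$.

\subsection{Multinomial Measures}

We begin with measures whose residual is a constant, which need not be zero.

\begin{defn}[\textit{realized constant}]
A complex $\Gamma$ \textit{realizes} $c\in\mathbb R$ if $\Phi_\Gamma$ is identically $c$ for some multinomial measure with uniform one-dimensional margins.
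\end{defn}

\noindent Every complex realizes zero. Taking products of measures shows that the constants realized by $\Gamma$ are closed under addition, and that a disjoint union realizes sums of constants realized by its parts.

The key step is to let the state of one face choose which constant another complex realizes. To \textit{attach} $\Gamma$ to a face $S$ of $\Delta$, take a copy of $\Gamma$ on new vertices and add all faces $KJ$ with $K\subseteq S$ and $J\in\Gamma$.

\begin{lem}\label{lem:attach}
Let $\Delta'$ be obtained by attaching $\Gamma$ to $S\in\Delta$, and suppose that $\Gamma$ realizes every value of a function $c(x_S)$. Then every multinomial measure on the vertices of $\Delta$ extends to one on the vertices of $\Delta'$, with each new variable uniform, such that:
\[
\Phi_{\Delta'}=\Phi_\Delta+c(x_S).
\]
\end{lem}

The first non-zero constants come from the \textit{multipartite complex} $\Delta(K,z)$. Its vertex set is $K\times\{1,\dots,z\}$, and its faces are the sets with at most one vertex of each color $i\in K$.

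\begin{lem}\label{lem:lift}
Let $f$ be a multinomial density over $K$ with uniform one-dimensional margins. There is a multinomial measure whose margin on every facet of $\Delta(K,z)$ is $f$. For this measure:
\[
\Phi_{\Delta(K,z)}=\sum_{\textup{facets }S}g(x_S),\qquad\text{where}\qquad g\equiv\sum_{R\subseteq K}(1/z-1)^{|R|}\log f_{K\sm R}.
\]
\end{lem}

Let $(v_i)_{i\in K}$ contain one non-zero vector from each one-dimensional subspace of $\F_q^d$, where $d\ge2$. For $x\in\F_q^K$, put $y=\sum_i x_iv_i$. We apply the lemma to the density $f=1-t+tq^d\,\mathbf 1[y=0]$ with $0<t<1$. If the vectors indexed by $R$ span a subspace $U_R$ of dimension $r$, then:
\begin{equation}\label{eq:code}
f_{K\sm R}=1-t+tq^{d-r}\,\mathbf 1[y\in U_R].
\end{equation}
In particular, the one-dimensional margins are uniform.

For example, take $q=3$, $d=2$, $z=3$ and $t=1/4$. There are four colors, and
\[
g=\log f-\tfrac23\sum_{i\in K}\log f_{K\sm i}.
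\]
A non-zero $y$ lies in exactly one of the four subspaces $U_i$, so:
\[
g=\begin{cases}\log3-\frac83\log\frac32 & y=0;\\[2pt] \log\frac34-\frac23\left(\log\frac32+3\log\frac34\right) & y\ne0.\end{cases}
\]
Both values equal $\frac13\log\frac{256}{243}$. There are $81$ facets, so this twelve-vertex complex realizes $27\log\frac{256}{243}>0$. The choice $q=2$, $d=3$ leads to a negative constant, and attachments then produce all that we need.

\begin{prop}\label{prop:all}
There is a complex that realizes $\log\rho$ for every positive rational number $\rho$.
\end{prop}

\subsection{Gaussian Measures}

Lemma \ref{lem:attach} mixes distributions, so it does not preserve the Gaussian family. Instead we fix the measure and design the complex. Let $X_v=Z_0+Z_v$, where the $Z$'s are independent standard Gaussians. A margin on $s$ variables has covariance determinant $s+1$, which is a power of two when $s$ is the number of non-zero vectors in a binary vector space.

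Let $\Lambda_d$ be the complex on $(\F_2^d\sm0)\times\F_2$ whose facets are the graphs of the linear functionals. A \textit{flat} of dimension $k$ is the graph of a linear functional on a $k$-dimensional subspace, with the origin removed. The flats of dimension two have three vertices and are called \textit{lines}. Put:
\[
\psi_S\equiv\log f_S-\sum_{v\in S}\log f_v=\sum_{T\subseteq S,\ |T|\ge2}\phi_T .
\]

\begin{lem}\label{lem:flats}
For this Gaussian measure:
\[
\Phi_{\Lambda_3}=2\log2,\qquad\qquad \Phi_{\Lambda_4}=\sum_{\textup{lines }L}\psi_L-12\log2 .
\]
\end{lem}

\noindent Gluing a copy of $\Lambda_3$ along a line $L$ cancels $\psi_L$ at a cost of $2\log2$. If many copies of $\Lambda_4$ share each line, their negative constants pay this cost.

\section{Factorization without Adjustment}\label{sec:suff}

We now restrict the measure and leave the graph arbitrary. In each regime below, the single number $F_\g(P)$ decides the Markov property.

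\subsection{Weak Dependence}

For a matrix $R$, let $\|R\|_*$ be the spectral norm of the matrix $|R|$ of absolute values. For symmetric $R$, it is at most the largest absolute row sum.

\begin{thm}\label{thm:weak}
Let $\g$ be any ADMG, and let $P$ be Gaussian with correlation matrix $I+R$, where $\|R\|_*\le1/6$. There is a Gaussian measure $P^*$, Markov for $\g$, that has the same margins as $P$ on all parameterizing sets of size at most two and satisfies:
\[
\tfrac18\KL(P\,\|\,P^*)\le F_\g(P)\le3\KL(P\,\|\,P^*).
\]
In particular, the following are equivalent:
\begin{enumerate}
\item $P$ is Markov for $\g$;
\item $P$ satisfies the unadjusted factorization for $\g$;
\item $F_\g(P)=0$.
\end{enumerate}
\end{thm}

\noindent None of the constants depends on the graph or on $|V|$, although $F_\g$ can have exponentially many terms of both signs. The proof uses walk-sum expansions, as in \citet{malioutov2006}. The bound on $\|R\|_*$ is optimal up to a factor of three.

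\begin{prop}\label{prop:half}
For every $c>1/2$, there are an ADMG $\g$ and a Gaussian measure $P$ with $\|R\|_*<c$ and $F_\g(P)<0$.
\end{prop}

\subsection{Weak Confounding}

The \textit{directed part} of a MAG is the DAG obtained by deleting its bi-directed edges. Near the model of this DAG, however strong its effects are, the discrepancy is asymptotically the divergence to the model of the MAG.

\begin{thm}\label{thm:conf}
Consider the Gaussian family or a multinomial family on fixed state spaces. Let $\g$ be a MAG and let $P_0$ be Markov for its directed part. As $P\to P_0$ within the family:
\[
F_\g(P)=(1+o(1))\inf_{P'}\KL(P\,\|\,P'),
\]
where $P'$ ranges over the members that are Markov for $\g$. Statements (i)--(iii) of Theorem \ref{thm:weak} are equivalent in a neighborhood of $P_0$.
\end{thm}

\noindent The proof decomposes the tangent space by heads. A decomposition of this kind at the uniform distribution was used by \citet{evans2018}.

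\subsection{Generic Parameters}

\begin{thm}\label{thm:gen}
Let $\theta\mapsto P_\theta$ be a real-analytic map from a connected open subset of $\mathbb R^k$ into the Gaussian family or a multinomial family. Suppose that the variables are mutually independent under some $P_{\theta_0}$. Then for Lebesgue-almost every $\theta$ and every ADMG $\g$ on $V$:
\[
P_\theta\text{ is Markov for }\g\quad\Longleftrightarrow\quad F_\g(P_\theta)=0 .
\]
\end{thm}

\noindent The hypothesis holds for the linear Gaussian structural equation model of any ADMG. It also holds for the observed margin of any discrete Bayesian network with positive conditional probabilities. The conclusion is generic in the same sense as faithfulness \citep{meek1995}.

\section{Consistent Scoring Criteria}\label{sec:score}

Let $x^1,\dots,x^n$ be an independent sample from a Gaussian or multinomial measure $P$. Let $\hat P$ be the unconstrained maximum likelihood estimate and $\hat\ell$ its log-likelihood. We define the \textit{unadjusted} and \textit{absolute} scores:
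\[
\BIC_{\rm U}(\g)\equiv\hat\ell-nF_\g(\hat P)-\frac{d_\g}2\log n,\qquad
\BIC_{\rm A}(\g)\equiv\hat\ell-n|F_\g(\hat P)|-\frac{d_\g}2\log n .
\]
Both have closed forms, depend on $\g$ only through $m_\g$, and equal the Bayesian information criterion (BIC) when $\g$ is a DAG. The first is the score considered by \citet{hu2024a}. It is linear in $m_\g$, because $\hat\ell-nF_\g(\hat P)=\sum_Sm_\g(S)\sum_i\hat\phi_S(x^i)$ and $d_\g$ is linear in $m_\g$.

Following \citet{haughton1988}, call a score \textit{consistent at} $P$ if, with probability tending to one, it prefers $\g$ to $\g'$ in each of two cases: $P$ is Markov for $\g$ but not for $\g'$; or $P$ is Markov for both and $d_\g<d_{\g'}$.

\begin{prop}\label{prop:score}
Over the class of all ADMGs on $V$:
\begin{enumerate}
\item $\BIC_{\rm U}$ is consistent at every Gaussian measure with $\|R\|_*\le1/6$;
\item in the setting of Theorem \ref{thm:gen}, $\BIC_{\rm A}$ is consistent at $P_\theta$ for almost every $\theta$;
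\item if $P$ is Markov for the directed part of a MAG $\g$, then both scores equal $\BIC(\g)+o_p(1)$.
\end{enumerate}
\end{prop}

\noindent By (\textit{i}), maximizing a linear function over the convex hull of the \textit{m}-connecting imsets is a consistent procedure under weak dependence. This is the geometric approach suggested by \citet{andrews2022}. The absolute value in (\textit{ii}) is needed: by Proposition \ref{prop:half}, $\BIC_{\rm U}$ asymptotically prefers a false graph to every true one on an open set of Gaussian measures.

\section{Discussion}\label{sec:disc}

We have shown that the \textit{m}-connecting factorization needs its adjustment term, for multinomial and Gaussian measures alike. The term can nevertheless be dropped for every graph under weak Gaussian dependence, under weak confounding, or outside a null set of parameters.

We have not characterized the graphs for which the unadjusted factorization is valid for all positive measures. Our counterexamples are very large, and they do not decide the bi-directed six-cycle discussed by \citet{andrews2022}. The best threshold for non-negativity of the Gaussian discrepancy lies between $1/6$ and $1/2$, and we do not know its value. We also lack a multinomial analogue of Theorem \ref{thm:weak}, since the neighborhood in Theorem \ref{thm:conf} may depend on the graph and the state spaces.

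\begin{thebibliography}{99}\small
\bibitem[Andrews et al.(2022)]{andrews2022} Andrews, B., Cooper, G.~F., Richardson, T.~S., and Spirtes, P. (2022). The \textit{m}-connecting imset and factorization for ADMG models. arXiv:2207.08963.
\bibitem[Boege et al.(2022)]{boege2022} Boege, T., Petrovi\'c, S., and Sturmfels, B. (2022). Marginal independence models. In \textit{Proceedings of ISSAC}.
\bibitem[Evans(2018)]{evans2018} Evans, R.~J. (2018). Margins of discrete Bayesian networks. \textit{Annals of Statistics}, 46.
\bibitem[Evans and Richardson(2013)]{evans2013} Evans, R.~J. and Richardson, T.~S. (2013). Marginal log-linear parameters for graphical Markov models. \textit{Journal of the Royal Statistical Society, Series B}, 75.
\bibitem[Evans and Richardson(2014)]{evans2014} Evans, R.~J. and Richardson, T.~S. (2014). Markovian acyclic directed mixed graphs for discrete data. \textit{Annals of Statistics}, 42.
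\bibitem[Gabidulin(1985)]{gabidulin1985} Gabidulin, E.~M. (1985). Theory of codes with maximum rank distance. \textit{Problems of Information Transmission}, 21.
\bibitem[Haughton(1988)]{haughton1988} Haughton, D. (1988). On the choice of a model to fit data from an exponential family. \textit{Annals of Statistics}, 16.
\bibitem[Hemmecke et al.(2012)]{hemmecke2012} Hemmecke, R., Lindner, S., and Studen\'y, M. (2012). Characteristic imsets for learning Bayesian network structure. \textit{International Journal of Approximate Reasoning}, 53.
\bibitem[Hu and Evans(2020)]{hu2020} Hu, Z. and Evans, R.~J. (2020). Faster algorithms for Markov equivalence. In \textit{Proceedings of UAI}.
\bibitem[Hu and Evans(2024a)]{hu2024a} Hu, Z. and Evans, R.~J. (2024a). Towards standard imsets for maximal ancestral graphs. \textit{Bernoulli}, 30. arXiv:2208.10436.
\bibitem[Hu and Evans(2024b)]{hu2024b} Hu, Z. and Evans, R.~J. (2024b). A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777.
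\bibitem[Lagrange and Isambert(2024)]{lagrange2024} Lagrange, N. and Isambert, H. (2024). An efficient search-and-score algorithm for ancestral graphs using multivariate information scores. arXiv:2412.17508.
\bibitem[Malioutov et al.(2006)]{malioutov2006} Malioutov, D.~M., Johnson, J.~K., and Willsky, A.~S. (2006). Walk-sums and belief propagation in Gaussian graphical models. \textit{Journal of Machine Learning Research}, 7.
\bibitem[Meek(1995)]{meek1995} Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In \textit{Proceedings of UAI}.
\bibitem[Postnikov(2009)]{postnikov2009} Postnikov, A. (2009). Permutohedra, associahedra, and beyond. \textit{International Mathematics Research Notices}.
\bibitem[Richardson(2009)]{richardson2009} Richardson, T.~S. (2009). A factorization criterion for acyclic directed mixed graphs. In \textit{Proceedings of UAI}.
\bibitem[Richardson and Spirtes(2002)]{richardson2002} Richardson, T.~S. and Spirtes, P. (2002). Ancestral graph Markov models. \textit{Annals of Statistics}, 30.
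\bibitem[Studen\'y(2005)]{studeny2005} Studen\'y, M. (2005). \textit{Probabilistic Conditional Independence Structures}. Springer.
\bibitem[Yedidia et al.(2005)]{yedidia2005} Yedidia, J.~S., Freeman, W.~T., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. \textit{IEEE Transactions on Information Theory}, 51.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:easy}}]
We include a short proof for completeness. Every non-empty $S$ satisfies $B\subseteq S\subseteq\an(B)$ for exactly one barren set $B$. Put $A=\an(B)$. By \eqref{eq:mob}, the sets belonging to $B$ contribute $\sum_{L\subseteq B}(-1)^{|L|}\log f_{A\sm L}$ to $\log f$.

If $B$ is not a head, choose $a,b\in B$ in different districts of $\g_A$. For each $L\subseteq B\sm ab$, the first separation in \eqref{eq:sep} applies to $A\sm L$, so the terms cancel in groups of four.

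If $B$ is a head with tail $T$, the second separation gives $f_{A\sm L}=f_{BT\sm L}\,f_{A\sm B}/f_T$. By \eqref{eq:mob}, the contribution is then $\sum_{B\subseteq S\subseteq BT}\phi_S$. Summing over $B$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:real}}]
For each $B=\{w_1,\dots,w_k\}\in\mathsf B$ and each pair of distinct $a,b\in B$, add $k$ new vertices and the edges:
\[
a\leftrightarrow h_1\leftrightarrow\dots\leftrightarrow h_k\leftrightarrow b,\qquad\qquad h_i\to w_i\quad(1\le i\le k).
\]
The vertices of $W$ are childless, so they belong to no tail. Hence a non-empty $S\subseteq W$ is parameterizing exactly when it lies in one district of $\g_{\an(S)}$.

The displayed path lies in $\g_{\an(S)}$ if and only if $B\subseteq S$. Otherwise, each of its remaining fragments contains at most one vertex of $W$. Thus $S$ lies in one district exactly when the hypergraph $\{B\in\mathsf B:B\subseteq S\}$ is connected on $S$. Because $\mathsf B$ is a building set, this holds exactly when $S\in\mathsf B$.
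\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:attach}}]
For each $x_S$, choose a measure $Q_{x_S}$ that realizes $c(x_S)$ on $\Gamma$. Appending independent uniform coordinates to the variables does not change the residual, so we may assume that these finitely many measures have the same state spaces. Given the old variables, draw the new ones from $Q_{x_S}$.

Fix a non-empty $J\in\Gamma$. By \eqref{eq:mob}:
\[
\sum_{K\subseteq S}\phi_{KJ}=\sum_{L\subseteq J}(-1)^{|J\sm L|}\log f_{L\mid S},
\]
which is the rate $\phi_J$ computed under $Q_{x_S}$. The faces with $|J|\ge2$ therefore contribute $c(x_S)$ in total. If $J=\{j\}$, the term $K=\es$ is excluded from the residual. The other terms sum to $\log f_{j\mid S}-\log f_j=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lift}}]
Choose $0<\epsilon<\min f$. With probability $\epsilon$, draw all variables independently and uniformly. Otherwise, draw $Y$ from the density $(f-\epsilon)/(1-\epsilon)$ and give every vertex of color $i$ the value $Y_i$. This measure is positive and has margin $f$ on each facet.

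A face with color set $J$ lies in $z^{|K\sm J|}$ facets. Divide its rate equally among them. The rates of singletons vanish, so each facet receives $\sum_{J\subseteq K}z^{-|K\sm J|}\phi_J$. By the binomial theorem, the coefficient of $\log f_{K\sm R}$ in this sum is $(1/z-1)^{|R|}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:all}}]
\textit{Step 1: all rational $\rho\ge1$.} Let $\Gamma_0$ be the twelve-vertex complex following \eqref{eq:code}, and put $\beta=(256/243)^{27}$. Then $\Gamma_0$ realizes $j\log\beta$ for every integer $j\ge0$. Let $\Gamma_+$ be a single two-vertex face with $\Gamma_0$ attached.

Given a rational $\rho\ge1$, choose $j$ with $\beta^j\ge\rho$. Then $1$ is a rational convex combination of $\rho$ and $\rho\beta^{-j}$. Hence, for some $m$, there is a function $h:\mathbb Z_m\to\{\rho,\rho\beta^{-j}\}$ with mean one. Give the two vertices the density $h(x-x')$, which has uniform margins and rate $\log h$. Apply Lemma \ref{lem:attach} with $c=\log\rho-\log h\in\{0,j\log\beta\}$. It follows that $\Gamma_+$ realizes $\log\rho$.

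\medskip\noindent\textit{Step 2: a residual that is negative everywhere.} In \eqref{eq:code}, take $q=2$ and $d=3$, so that there are seven colors. Let $g_t$ be the function in Lemma \ref{lem:lift}, and let $\gamma(t)$ be its expectation under $f$. Let $D_k(t)$ be the divergence from uniform of the density $1-t+t2^k\mathbf 1[y=0]$ on $\F_2^k$. If $U_R$ has dimension $r$, then $\E\log f_{K\sm R}=D_{3-r}$, and $D_0=0$.

Each of the seven one-dimensional subspaces is spanned by one set $R$. Each of the seven two-dimensional subspaces is spanned by three pairs and one triple. Writing $w=1/z-1$, we obtain:
\begin{align*}
\gamma&=D_3+7wD_2+7(3w^2+w^3)D_1\\
&=(D_3-7D_2+14D_1)+\frac7z(D_2-3D_1)+\frac7{z^3}D_1 .
\end{align*}
Taylor expansion gives $D_k=(2^k-1)t^2/2-(2^k-1)(2^k-2)t^3/6+O(t^4)$. Therefore, uniformly in $z\ge1$:
\[
z^4\gamma(s/z)=-7s^3+\frac{7s^2}{2z}+O(s^4).
\]
This is negative if we first fix a small $s>0$ and then a large integer $z\ge3$.

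The function $\gamma$ is continuous on $[0,1]$, with $\gamma(0)=0$. Since $D_k(1)=k\log2$, we have $\gamma(1)=(3-7/z+7/z^3)\log2>0$. Hence $\gamma$ has a negative minimum at some $t^*\in(0,1)$.

By \eqref{eq:code}, $g_t$ is a function of $y$ that is invariant under invertible linear maps of $\F_2^3$. It thus takes one value $g_t^0$ at $y=0$ and one value $g_t^1$ elsewhere. The derivative of each log marginal density has mean zero, so:
\[
\gamma'(t)=\E_{\rm unif}\big[(8\cdot\mathbf 1[y=0]-1)\,g_t\big]=\tfrac78\,(g_t^0-g_t^1).
\]
Consequently $g_{t^*}$ is the constant $\gamma(t^*)<0$. Fix a rational $t$ so close to $t^*$ that $g_t<0$ everywhere.

\medskip\noindent\textit{Step 3: a rational $\rho<1$.} For this $t$, each value of each rate on a face of $\Delta(K,z)$ is the logarithm of a rational number. The proof of Lemma \ref{lem:lift} divided each such value equally among facets. Logarithms of positive rationals form a dense subgroup of $\mathbb R$, so we can divide it into shares that belong to this subgroup and are as nearly equal as we wish. This gives:
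\[
\Phi_{\Delta(K,z)}=\sum_{\text{facets }S}g_S(x_S),\qquad g_S<0,\qquad \exp g_S\in\mathbb Q .
\]
Choose a rational $\rho_0<1$ with $g_S\le\log\rho_0$ everywhere for all $S$. Attach a copy of $\Gamma_+$ to each facet, with $c=\log\rho_0-g_S$. By Step 1 and Lemma \ref{lem:attach}, the resulting complex $\Gamma_-$ realizes $z^7\log\rho_0$.

Every positive rational is a non-negative integer power of $\rho_0^{z^7}$ times a rational that is at least one. The disjoint union of $\Gamma_+$ and $\Gamma_-$ therefore has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:multi}}]
Let $\Delta$ be the face $ab$ with the complex of Proposition \ref{prop:all} attached. Under $Q$, every value of $-\phi_{ab}$ is the logarithm of a positive rational. Lemma \ref{lem:attach} with $c=-\phi_{ab}$ extends $Q$ to a measure with $\Phi_\Delta=0$. Now apply the reduction following Lemma \ref{lem:real}, with independent fair coins on $V\sm W$.
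\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:bi}}]
In the preceding proof, choose $Q$ dependent with uniform margins. We obtain a random vector $Y$ on $W$ with uniform one-dimensional margins, $\Phi_\Delta=0$ and $\phi^Y_{ab}\neq0$. Identify its state space with a product $\mathcal Y$ of cyclic groups, one for each vertex.

Form a bi-directed graph $\g_0$ from a complete graph on $W$ by adding, for each facet $S$, a vertex $k_S$ adjacent exactly to $W\sm S$. Let $Z$ be the set of new vertices. For $J\subseteq W$ with $|J|\ge2$, the set $ZJ$ is disconnected exactly when $J\in\Delta$.

Let the $X_{k_S}$ be uniform on $\mathcal Y$, independent of each other and of $Y$, and put $X_W=Y+\sum_SX_{k_S}$. Every margin that omits a vertex of $Z$ is uniform. The margin on $ZJ$ has density $f^Y_J(y_J)$, where $y=x_W-\sum_Sx_{k_S}$. Thus $\phi_{ZJ}=\phi^Y_J$, and all rates of sets not containing $Z$ vanish. It follows that $\Phi_{\g_0}=\Phi_\Delta=0$. Under a Markov measure, the components of a disconnected set are independent and its rate is zero. Here $\phi_{Zab}\ne0$, so the measure is not Markov.

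After adding independent variables, the same argument applies to every bi-directed graph that contains $\g_0$ as an induced subgraph. If $\g_0$ has $k$ vertices, choose $\lfloor p/k\rfloor$ disjoint blocks of $k$ vertices in a uniformly random graph. These induce copies of $\g_0$ independently, each with a fixed positive probability.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flats}}]
A margin on $s=|S|$ variables has covariance $I+\mathbf1\mathbf1^\top$, with inverse $I-\mathbf1\mathbf1^\top/(s+1)$. Hence:
\[
2\psi_S=\kappa_s+\frac1{s+1}\sum_{vw\subseteq S}Q_{vw},
\]
where $\kappa_s=s\log2-\log(s+1)$ and $Q_{vw}=2x_vx_w-(x_v^2+x_w^2)/2$. In particular, $\kappa_3=\log2$, $\kappa_7=4\log2$ and $\kappa_{15}=11\log2$.

Every face with at least two vertices lies in a smallest flat, which is a line if the face is a pair. Therefore $\Phi_{\Lambda_d}=\sum_Sw(S)\psi_S$, summed over flats of dimension at least two, where the weights of the flats containing any one such flat add up to one.

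In $\Lambda_3$ there are $8$ facets, of weight $1$. There are $28$ lines, each in two facets and so of weight $-1$. In $2\Phi_{\Lambda_3}$, the coefficient of $Q_{vw}$ for a face $vw$ is $2/8-1/4=0$. The constant is $(8\cdot4-28)\log2=4\log2$.

In $\Lambda_4$ there are $16$ facets, of weight $1$. There are $120$ flats of dimension three, each in two facets and so of weight $-1$. There are $140$ lines, each in four facets and six flats of dimension three, and so of weight $3$. The coefficient of $Q_{vw}$ is $4/16-6/8+3/4=1/4$, the same as in $2\sum_L\psi_L$. The constant is $(16\cdot11-120\cdot4+3\cdot140)\log2=116\log2$, against $140\log2$ in $2\sum_L\psi_L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
We overlay copies of $\Lambda_4$ using a rank-metric code \citep{gabidulin1985}. Identify $\F_2^4$ with an $\F_2$-subspace of $\F_{32}$. Each of the $2^{15}$ polynomials $h(v)=\alpha_0v+\alpha_1v^2+\alpha_2v^4$ over $\F_{32}$ is $\F_2$-linear. For each $h$, embed $\Lambda_4$ by $(v,e)\mapsto(v,h(v),e)$. Let $\Delta_0$ be the union of the images.

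The difference of two distinct polynomials has at most four roots, so they agree on a subspace of dimension at most two. A face that lies in no line has first coordinates spanning at least three dimensions, and so belongs to only one copy. Distinct lines share at most one vertex, because each vertex of a line is the sum of the other two. By Lemma \ref{lem:flats}:
\[
\Phi_{\Delta_0}=\sum_{\text{distinct lines }L}\psi_L-12\cdot2^{15}\log2 .
\]
A line is determined by one of the $35$ two-dimensional subspaces of $\F_2^4$ and a linear map from it to $\F_{32}\times\F_2$. So the number of lines is $\ell\le35\cdot2^{12}$.

For each line $L$, add a copy of $\Lambda_3$ that has $L$ as one of its lines and eleven new vertices. This changes the residual by $2\log2-\psi_L$. The residual is now the constant $2(\ell-48\cdot2^{12})\log2$. Adding $48\cdot2^{12}-\ell$ disjoint copies of $\Lambda_3$ gives a complex $\Delta$ with $\Phi_\Delta=0$.

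Apply the reduction following Lemma \ref{lem:real} to any face $ab$, with independent Gaussians on $V\sm W$. The pair $(X_a,X_b)$ has correlation $1/2$ and is independent of $X_C$.
\end{proof}

The remaining proofs use a consequence of Proposition \ref{prop:easy}. If $P'$ is Markov for $\g$, then $\sum_Tu_\g(T)\log f'_T=0$, and so:
\begin{equation}\label{eq:kl}
F_\g(P)=\sum_Tu_\g(T)\KL(P_T\,\|\,P'_T).
\end{equation}
In particular, $F_\g$ and its gradient vanish at every Markov measure.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:weak}}]
Standardize the variables and take $\g$ to be a MAG. The norm $\|\cdot\|_*$ is submultiplicative and monotone in the absolute values of the entries.

\medskip\noindent\textit{Step 1: expansion in walks.} Singletons are not constrained, so $\sum_Tu_\g(T)|T|=0$ and $F_\g=-\frac12\sum_Tu_\g(T)\log\det(I+R)_T$. Expand each log determinant and use $\sum_{T\supseteq S}u_\g(T)=n_\g(S)$. For $\|R\|_*<1$, this gives:
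\begin{equation}\label{eq:walk}
F_\g=\sum_{k\ge2}\frac{(-1)^k}{2k}\sum_{v_1,\dots,v_k}n_\g(\{v_1,\dots,v_k\})\,R_{v_1v_2}R_{v_2v_3}\cdots R_{v_kv_1}.
\end{equation}
For a constrained pair $ab$, the derivative with respect to the correlation $R_{ab}=R_{ba}$ is $R_{ab}-\Psi(R)_{ab}$, where:
\[
\Psi(R)_{ab}\equiv\sum_{j\ge2}(-1)^j\sum_{\substack{v_0,\dots,v_j\\ v_0=a,\ v_j=b}}n_\g(\{v_0,\dots,v_j\})\,R_{v_0v_1}\cdots R_{v_{j-1}v_j}.
\]
Set the other entries of $\Psi(R)$ to zero. Since $n_\g$ takes values in $\{0,1\}$, complex symmetric matrices with $\|R\|_*,\|R'\|_*\le1/4$ satisfy:
\[
\|\Psi(R)\|_*\le\sum_{j\ge2}4^{-j}=\tfrac1{12},\qquad
\|\Psi(R)-\Psi(R')\|_*\le\sum_{j\ge2}j4^{1-j}\|R-R'\|_*=\tfrac79\|R-R'\|_* .
\]

\medskip\noindent\textit{Step 2: construction of $P^*$.} Let $R^\circ$ be $R$ with its entries on constrained pairs set to zero, so that $\|R^\circ\|_*\le1/6$. Let $\mathcal B$ be the set of complex symmetric matrices $Y$ supported on constrained pairs with $\|Y\|_*\le1/12$. For complex $|t|\le1$, the map $Y\mapsto\Psi(tR^\circ+Y)$ is a contraction of $\mathcal B$. Its fixed point $Y(t)$ is the uniform limit of the iterates started at zero. Hence $Y(t)$ is continuous on the closed unit disc, holomorphic inside it, and real for real $t$.

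The Gaussian model of a MAG is parameterized by $\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}$. Here $B$ is supported on the directed edges, and $\Omega$ on the diagonal and the bi-directed edges \citep{richardson2002}. At $(B,\Omega)=(0,I)$, the differential is $dB+dB^\top+d\Omega$. By the inverse function theorem, the diagonal entries and the entries on adjacent pairs can be prescribed freely near $I$. Thus, for small real $t$, some $Y'\in\mathcal B$ makes $I+tR^\circ+Y'$ Markov. The gradient of $F_\g$ vanishes there, so $Y'$ is a fixed point and $Y'=Y(t)$.

The Gaussian Markov property is the vanishing of certain minors. Evaluated at $I+tR^\circ+Y(t)$, these minors vanish for small real $t$, and hence on the whole closed disc. Put $R^*=R^\circ+Y(1)$. Since $\|R^*\|_*\le1/4$, the matrix $I+R^*$ is positive definite. It defines a Markov measure $P^*$ with the required margins.

\medskip\noindent\textit{Step 3: comparison.} The matrix $D=R-R^*$ is supported on constrained pairs. For $0\le\tau\le1$, the matrix $R_\tau=R^*+\tau D$ satisfies $\|R_\tau\|_*\le1/4$. Differentiate \eqref{eq:walk} twice along this segment, and write $\|\cdot\|_F$ for the Frobenius norm. The term $k=2$ contributes $\frac12\|D\|_F^2$. For $k\ge3$, the inner sum produces $k(k-1)$ terms, each bounded in absolute value by an expression of the form
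\[
\tr\big(|D|\,|R_\tau|^i\,|D|\,|R_\tau|^{k-2-i}\big)\le4^{2-k}\|D\|_F^2 .
\]
Together these contribute at most $\frac12\sum_{k\ge3}(k-1)4^{2-k}\|D\|_F^2=\frac7{18}\|D\|_F^2$ in absolute value. The value and first derivative vanish at $\tau=0$, so:
\[
\tfrac1{18}\|D\|_F^2\le F_\g(P)\le\tfrac49\|D\|_F^2 .
\]
Along the same segment, the divergence from $P^*$ has second derivative $\frac12\tr\big[((I+R_\tau)^{-1}D)^2\big]$. The eigenvalues of $I+R_\tau$ lie in $[3/4,5/4]$, so:
\[
\tfrac4{25}\|D\|_F^2\le\KL(P\,\|\,P^*)\le\tfrac49\|D\|_F^2 .
\]
The stated bounds follow, and they show that (\textit{iii}) implies (\textit{i}). Proposition \ref{prop:easy} shows that (\textit{i}) implies (\textit{ii}), and taking expectations shows that (\textit{ii}) implies (\textit{iii}).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:half}}]
Let $W$ be the disjoint union of sets $A$ and $B$ of size $m$. The non-empty subsets of $A$, the non-empty subsets of $B$, and all sets of size at least four form a building set. Apply Lemma \ref{lem:real}, with independent Gaussians outside $W$. The constrained subsets of $W$ are the pairs and triples that meet both $A$ and $B$.

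Use correlation $r>0$ within each part and $\delta>0$ between the parts, so that $\|R\|_*=(m-1)r+m\delta$. Each of the $m^2$ constrained pairs has expected rate $-\frac12\log(1-\delta^2)$. Each of the $m^2(m-1)$ constrained triples has expected rate $-\frac12\log\big(1-\frac{2\delta^2}{1+r}\big)+\log(1-\delta^2)$. Therefore:
\[
F_\g(P)=m^2\delta^2\left(\frac12-\frac{(m-1)r}{1+r}\right)+O(\delta^4).
\]
Fix $(m-1)r\in(1/2,c)$, take $m$ large, and then take $\delta$ small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:conf}}]
Let $\mathcal S\subseteq L^2(P_0)$ be the space of scores at $P_0$. In the multinomial case it consists of all centered functions, and in the Gaussian case of the centered polynomials of degree at most two. The conditional expectation $E_T=\E_{P_0}[\,\cdot\mid X_T]$ preserves $\mathcal S$ and maps a score to the score of the margin on $T$.

The measure $P_0$ is Markov for $\g$. By \eqref{eq:kl} and \eqref{eq:mob}, the Hessian of $F_\g$ at $P_0$ is the following operator on $\mathcal S$:
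\[
\sum_Tu_\g(T)E_T=I-\sum_{\text{heads }H}\Pi_H,\qquad\qquad\Pi_H\equiv\sum_{L\subseteq H}(-1)^{|H\sm L|}E_{L\cup\tail(H)} .
\]
We show that this operator is an orthogonal projection.

The tail $T$ of $H$ contains $\pa(H)$ and no descendant of $H$. Under $P_0$, the members of $H$ are therefore independent given $X_T$, with densities $f(x_h\mid x_{\pa(h)})$. Hence $\Pi_H$ is the orthogonal projection onto the members of $\mathcal S$ that depend only on $x_{HT}$ and integrate to zero against each of these densities.

For distinct heads $H$ and $H'$, we may assume by symmetry that some $h\in H$ lies outside $\an(H')$. Then $h$ is childless in $\g_{\an(HH')}$, and functions in the range of $\Pi_{H'}$ do not depend on $x_h$. Integrating over $x_h$ first shows that the two ranges are orthogonal.

In the multinomial case, $\Pi_H$ has rank $|\mathcal X_T|\prod_{h\in H}(|\mathcal X_h|-1)$. In the Gaussian case, let $\varepsilon_h$ be the residual of $X_h$ regressed on its parents. For $H=\{h\}$, the tail is $\pa(h)$, and the range is spanned by $\varepsilon_h$, $\varepsilon_h^2-\E\varepsilon_h^2$ and $\varepsilon_hx_v$ for $v\in\pa(h)$. For $H=\{a,b\}$, it is spanned by $\varepsilon_a\varepsilon_b$. For larger heads it is zero. In both cases the ranks sum to $d_\g$.

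Thus the Hessian is an orthogonal projection whose kernel has dimension $d_\g$. The gradient of $F_\g$ vanishes along the model, so this kernel contains the tangent space of the model. By Proposition \ref{prop:dim}, the two are equal.

Choose local coordinates $(\xi,\eta)$, orthonormal for the Fisher information at $P_0$, in which the model is $\{\eta=0\}$. Taylor expansion in $\eta$, with continuity of the Hessian, gives $F_\g=(1+o(1))|\eta|^2/2$. The divergence between two measures near $P_0$ is $(1+o(1))$ times half their squared coordinate distance. Measures $P'$ outside a fixed neighborhood of $P_0$ have divergence from $P$ bounded away from zero. So the infimum in the theorem is also $(1+o(1))|\eta|^2/2$. In particular, $F_\g$ vanishes near $P_0$ only on the model.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gen}}]
There are finitely many graphs on $V$, so fix a MAG $\g$. The function $\theta\mapsto F_\g(P_\theta)$ is real-analytic. If it is not identically zero, then its zero set is null. Outside that set, both sides of the equivalence are false, by Proposition \ref{prop:easy}.

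Suppose that it is identically zero. The measure $P_{\theta_0}$ is Markov for every DAG, so Theorem \ref{thm:conf} shows that $P_\theta$ is Markov for $\g$ for all $\theta$ near $\theta_0$. The Markov property is a system of polynomial equations in the probabilities or covariances. By analyticity, these hold for every $\theta$, so both sides are true.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:score}}]
If $P$ is Markov for $\g$, then $F_\g$ and its gradient vanish at $P$, so $nF_\g(\hat P)=O_p(1)$. The penalty therefore decides between two such graphs of different dimension.

If $P$ is not Markov for $\g'$, then $F_{\g'}(\hat P)$ converges to $F_{\g'}(P)$. This limit is positive in case (\textit{i}) by Theorem \ref{thm:weak}, and non-zero in case (\textit{ii}) by Theorem \ref{thm:gen}. The corresponding score of $\g'$ thus loses an amount linear in $n$.

For (\textit{iii}), the maximized log-likelihood of the model is $\hat\ell-n\inf_{P'}\KL(\hat P\,\|\,P')$. By Theorem \ref{thm:conf}, the subtracted term differs from both $nF_\g(\hat P)$ and $n|F_\g(\hat P)|$ by $o_p(1)$.
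\end{proof}

\end{document}
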